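# How far solvability can be dropped in two modified Hestenes–Stiefel projection methods for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Peng and Li proved $\liminf\|F(x_k)\|=0$ for two modified Hestenes–Stiefel projection methods on solvable Lipschitz monotone equations. We replace solvability by the necessary condition $\inf\|F\|=0$. Let $\beta$ be the constant initial step of the line search and $L$ the Lipschitz constant. For gradients of convex functions in dimension at least two, the conclusion holds for all such problems if and only if $\beta L\le1$. When $\beta L>1$, we construct a convex function on the plane, bounded below, on which the residuals of both methods stay away from zero for an open set of starting points. Its gradient can vanish along a ray at any prescribed speed. For all Lipschitz monotone maps with $\inf\|F\|=0$, we prove that the conclusion does hold for the trial points. It also holds for the iterates if the factor $\|F(z)\|$ in the line search is raised to any power in $[0,1)$.

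*MSC:* 65H10, 90C25

*Keywords:* Monotone equation; Projection method; Conjugate gradient method; Global convergence; Counterexample

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz. Yan, Peng and Li [1] proposed two methods for $F(x)=0$, called MHS and TMHS, and proved for both that

$$\liminf_{k\to\infty}\|F(x_k)\|=0. \tag{1.1}$$

Their hypotheses do not list the existence of a solution, but their proof uses one. Some such hypothesis is needed, since (1.1) implies

$$\inf_{x\in\mathbb R^n}\|F(x)\|=0. \tag{1.2}$$

Condition (1.2) holds, for example, for the gradient of every smooth convex function that is bounded below. We ask whether it is also sufficient for (1.1).

The methods of [1] combine the hyperplane projection of Solodov and Svaiter [2], the direction formulas of [3,4], and a secant correction of Li–Fukushima type [5]. The analyses of related methods in [6,7], and the recent ones in [8,9], all work with a solution. On the other hand, (1.2) suffices for the proximal point method with constant steps and for the gradient method with step $1/L$. This follows from the theory of averaged nonexpansive maps [10,11]. We know of no published analysis of MHS or TMHS under (1.2) alone.

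Let $\beta$ be the constant initial step of the line search and $\sigma$ its acceptance parameter. Assuming (1.2), we prove the following for both methods.

* If $F$ is a gradient and $\beta L\le1$, then (1.1) holds (Theorem 2.2).
* For every $L>1/\beta$, (1.1) fails for a convex function on $\mathbb R^2$ and an open set of starting points. No rate of decay in (1.2) prevents this (Theorem 3.1).
* The trial points always satisfy $\liminf\|F(z_k)\|=0$. Hence (1.1) holds if $n=1$, or if the factor $\|F(z)\|$ in the line search is replaced by $\|F(z)\|^\nu$ with $0\le\nu<1$ (Theorem 2.1).

The counterexample is therefore sharp in the step size, the dimension and the line search exponent. It also gives a lower bound for solvable problems. When $\beta L>1$, the number of iterations cannot be bounded in terms of $L$, the tolerance, the method's parameters and the initial gap $f(x_0)-\min f$ (Corollary 3.1).

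The failure occurs because the line search and the projection see only the direction of $F(z)$. A trial point in an almost flat region can then cause a long step that goes slightly uphill, and the secant correction restores the momentum needed to repeat it. Cycles have been used to defeat conjugate gradient methods since Powell [12], whose objective was nonconvex. Our objective is convex, and the cycle is stable modulo a translation.

Section 2 contains the convergence results, and Section 3 the counterexample.

## 2. Algorithms and their global convergence

We write $F_k=F(x_k)$ and $t_+=\max\{t,0\}$.

**Assumption A.** The map $F$ is monotone, $L$-Lipschitz, and satisfies (1.2).

### 2.1. Algorithm

**Algorithm 2.1.**

*Step 0.* Choose $x_0$, $\beta,\sigma>0$, $\rho\in(0,1)$ and $\nu\in[0,1]$. Set $d_0=-F_0$ and $k=0$.

*Step 1.* Stop if $F_k=0$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with

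$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|^\nu\|d_k\|^2. \tag{2.1}$$

*Step 2.* Put $\bar s_k=\alpha_kd_k$, $z_k=x_k+\bar s_k$ and $r_k=\|F(z_k)\|$. Stop if $r_k=0$. Otherwise set

$$\lambda_k=-F(z_k)^T\bar s_k/r_k^2,\qquad s_k=-\lambda_kF(z_k),\qquad x_{k+1}=x_k+s_k.$$

*Step 3.* Stop if $F_{k+1}=0$. Otherwise put $y_k=F_{k+1}-F_k$ and

$$w_k=y_k+\Big(\|F_k\|+\frac{(-y_k^T\bar s_k)_+}{\|\bar s_k\|^2}\Big)\bar s_k.$$

Compute the new direction by

$$d_{k+1}=-F_{k+1}+\frac{(F_{k+1}^Tw_k)d_k-(F_{k+1}^Td_k)w_k}{w_k^Td_k}\qquad\text{(MHS)}$$

or

$$d_{k+1}=-F_{k+1}+\frac{F_{k+1}^Tw_k}{w_k^Td_k}\Big(I-\frac{F_{k+1}F_{k+1}^T}{\|F_{k+1}\|^2}\Big)d_k\qquad\text{(TMHS)}.$$

Increase $k$ and return to Step 1.

**Remark 2.1.** The methods of [1] have $\nu=1$, while $\nu=0$ gives the line search of [6]. For both directions,

$$F_k^Td_k=-\|F_k\|^2,\qquad w_k^Td_k=(y_k^Td_k)_++\alpha_k\|F_k\|\|d_k\|^2>0. \tag{2.2}$$

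So the algorithm is well defined. A finite run ends at a solution, and we consider infinite runs only.

The first lemma collects estimates from [1] in a form that does not require bounded iterates.

**Lemma 2.1.** *Under Assumption A, we have $s_k^T\bar s_k=\|s_k\|^2$ and*

$$\sigma r_k^{\nu-1}\|\bar s_k\|^2\le\|s_k\|\le\|\bar s_k\|\le r_k^{1-\nu}/\sigma, \tag{2.3}$$

$$\|d_{k+1}\|\le(3+4L/\|F_k\|)\|F_{k+1}\|. \tag{2.4}$$

**Proof.** The vector $s_k$ is the orthogonal projection of $\bar s_k$ onto the span of $F(z_k)$. This gives the identity and the middle inequality of (2.3). The first inequality is (2.1), and the last follows from the other two.

Next, $\|w_k\|\le2\|y_k\|+\|F_k\|\|\bar s_k\|\le(2L+\|F_k\|)\|\bar s_k\|$. Both direction formulas give

$$\|d_{k+1}\|\le\|F_{k+1}\|\big(1+2\|w_k\|\|d_k\|/w_k^Td_k\big).$$

Now (2.4) follows from (2.2). □

**Lemma 2.2.** *Under Assumption A, for each $\varepsilon>0$ there is $c>0$ such that $\|s_k\|\ge c$ whenever $\|F_{k-1}\|\ge\varepsilon$ and $\|F_k\|\ge\varepsilon$.*

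**Proof.** Put $M=\|F_k\|$, $e=\|\bar s_k\|$ and $C=3+4L/\varepsilon$, so that $M\le\|d_k\|\le CM$. If $\alpha_k=\beta$, then $e\ge\beta M$. Otherwise $z'=x_k+\bar s_k/\rho$ was rejected, and

$$\frac MC-\frac{Le}\rho\le-\frac{F(z')^Td_k}{\|d_k\|}<\frac{\sigma e}\rho\Big(M+\frac{Le}\rho\Big)^\nu .$$

In this case either $Le/\rho>M/(2C)$ or $e/\rho>M^{1-\nu}/(4C\sigma)$.

Since $M\ge\varepsilon$, every case gives $e\ge c_0M^{1-\nu}\ge e_0:=c_0\varepsilon^{1-\nu}$, with $c_0>0$ independent of $k$. Consequently,

$$r_k^{1-\nu}\le M^{1-\nu}+(Le)^{1-\nu}\le C_1e,\qquad C_1=c_0^{-1}+L^{1-\nu}e_0^{-\nu}.$$

By (2.3), $\|s_k\|\ge\sigma e_0/C_1$. □

### 2.2. Global convergence

Without a solution there is no fixed point to measure distances from. We use a proximal sequence instead, following the standard technique of comparing two orbits (see [13]).

**Theorem 2.1.** *Under Assumption A, both methods satisfy $\liminf r_k=0$. If $\nu<1$ or $n=1$, then (1.1) holds. If $\nu=1$, then $\liminf\|F_k\|\le L/\sigma$.*

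**Proof.** Suppose that $r_k\ge\varepsilon>0$ for all $k\ge k_0$. If $j\ge k_0$ and $\|F_j\|<\varepsilon/2$, then $L\|\bar s_j\|\ge r_j/2$, so (2.3) gives $\|s_j\|\ge\sigma\varepsilon^{1+\nu}/(4L^2)$. Together with Lemma 2.2, this yields $c>0$ such that

$$\max\{\|s_{k-1}\|,\|s_k\|\}\ge c\qquad(k>k_0). \tag{2.5}$$

Let $\delta>0$ and choose $u_{k_0}$ with $\|F(u_{k_0})\|\le\delta$. Define $u_{k+1}+\lambda_kF(u_{k+1})=u_k$. This is possible because $I+\lambda F$ is onto for continuous monotone $F$ and $\lambda>0$ [14]. Monotonicity gives $(F(u_k)-F(u_{k+1}))^TF(u_{k+1})\ge0$, so $\|F(u_k)\|\le\delta$ for all $k\ge k_0$.

Put $v_k=u_{k+1}-u_k$ and $E_k=\|x_k-u_k\|^2$. Monotonicity also gives $(s_k-v_k)^T(z_k-u_{k+1})\le0$. Since $x_{k+1}-z_k=s_k-\bar s_k$ is orthogonal to $s_k$,

$$\begin{aligned}E_{k+1}-E_k&=2(s_k-v_k)^T(x_{k+1}-u_{k+1})-\|s_k-v_k\|^2\\&\le2(s_k-v_k)^T(s_k-\bar s_k)-\|s_k-v_k\|^2\\&=-\|s_k\|^2-\|v_k\|^2+2v_k^T\bar s_k .\end{aligned}$$

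We have $\|v_k\|\le\delta\|s_k\|/r_k$. With $K=2\delta(\sigma\varepsilon^{1+\nu})^{-1/2}$, (2.3) and Young's inequality give

$$2v_k^T\bar s_k\le K\|s_k\|^{3/2}\le\tfrac34\|s_k\|^2+\tfrac14K^4 .$$

By (2.5), $E_{k+2}\le E_k-(c^2-2K^4)/4$. For small $\delta$ this contradicts $E_k\ge0$. Thus $\liminf r_k=0$.

The other assertions follow from $\|F_k\|\le r_k+Lr_k^{1-\nu}/\sigma$ and from the fact that $x_{k+1}=z_k$ when $n=1$. □

We next use two standard inequalities [15, Theorem 2.1.5]. If $\ell$ is convex with $L$-Lipschitz gradient, then

$$\|\nabla\ell(x)-\nabla\ell(z)\|^2\le L(\nabla\ell(x)-\nabla\ell(z))^T(x-z), \tag{2.6}$$

$$\|\nabla\ell(x)-\nabla\ell(z)\|^2\le2L\big(\ell(z)-\ell(x)-\nabla\ell(x)^T(z-x)\big). \tag{2.7}$$

**Theorem 2.2.** *Let Assumption A hold with $F=\nabla f$. If $\nu=1$ and $\beta L\le1$, then both methods satisfy (1.1).*

**Proof.** The function $f$ is convex. By (2.6) and (2.2),

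$$\|F_k-F(z_k)\|^2\le\alpha_kL\|F_k\|^2-L\lambda_kr_k^2\le\|F_k\|^2-L\lambda_kr_k^2 .$$

Expanding and multiplying by $\lambda_k/2$ gives $-F_k^Ts_k\ge\frac12r_k\|s_k\|+\frac L2\|s_k\|^2$.

Put $\hat x_k=x_k-F_k/L$. The function $\frac L2\|x\|^2-f(x)$ is convex with $L$-Lipschitz gradient. Applying (2.7) to it, we obtain

$$f(x_k)-f(x_{k+1})\ge\tfrac12r_k\|s_k\|+\tfrac L2\|\hat x_{k+1}-\hat x_k\|^2. \tag{2.8}$$

By (2.3), $\|s_k\|\le\|\bar s_k\|\le1/\sigma$. Hence, for every $u$,

$$f(x_k)\ge f(u)-\|F(u)\|(\|x_0-u\|+k/\sigma).$$

It follows from (1.2) that $f(x_0)-f(x_k)=o(k)$.

Suppose that (1.1) fails. By Lemma 2.2, $\|s_k\|\ge c>0$ for all large $k$. Fix a positive integer $K$. Since the total decrease is $o(k)$, there are arbitrarily large $j$ with

$$f(x_j)-f(x_{j+K})\le\min\{c/2,\ L/(2K)\}.$$

For $j\le k<j+K$, inequality (2.8) then gives $r_k\le1$ and $\|\hat x_k-\hat x_j\|\le1$. Therefore $\|F_k\|\le1+L/\sigma$ and

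$$\|z_k-x_j\|\le R:=1+2/L+3/\sigma .$$

Let $u$ be the point among $z_j,\dots,z_{j+K-1}$ at which $f$ is smallest. Convexity gives $F(z_k)^T(u-z_k)\le0$ for these $k$, so $\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\|s_k\|^2$. Summing yields $Kc^2\le R^2$, which is false for large $K$. □

## 3. Counterexample

Throughout this section $\nu=1$. Replacing $(F,\beta)$ by $(\beta F,1)$ multiplies $F_k,d_k,w_k$ by $\beta$, divides $\alpha_k$ by $\beta$, and leaves $x_k,z_k$ unchanged. Until Theorem 3.1 we therefore take $\beta=1$ and $L>1$. Points of the plane are written $x=(p,h)$, and $h$ is called the height.

**Problem 1.** Fix a small $\kappa>0$ with $1+5\kappa\le L$, and put $m=2-\kappa$ and $\theta=\kappa^3$. Let $\Gamma$ be the continuous function that vanishes on $(-\infty,0]$ and has

* slope $m$ on $[0,4/3]$,
* slope $1/2$ on $[4/3,m]$,
* slope $0$ on $[m,\infty)$.

For a small $a>0$, set $q=a/\max\{1,\sigma\}$ and $\eta=a^2q$, and define $g$ by

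$$g(\eta H)=\eta\min\{(1+4\kappa)H_+,\ 1+q\Gamma(H)\}.$$

Let $\varphi:\mathbb R\to[0,\infty)$ be nonincreasing and $(\kappa/4)$-Lipschitz. Define

$$f(p,h)=\int_0^hg(t)\,dt+\frac{1+\kappa}2(-p-\theta h)_+^2-\int_0^{p+ah}\varphi(t)\,dt .$$

Its gradient is

$$F(p,h)=(0,g(h))-(1+\kappa)(-p-\theta h)_+(1,\theta)-\varphi(p+ah)(1,a). \tag{3.1}$$

Each term of $f$ is convex. Bounding row sums of the Jacobian shows that the first two terms of (3.1) together have Lipschitz constant at most $1+4\kappa+2\kappa^3$. The third has constant at most $\kappa/2$. Hence $F$ is $L$-Lipschitz. For small $\kappa$, and then small $a$,

$$g(\eta H)=\eta(1+q\Gamma(H))\qquad(H\ge1-3\kappa). \tag{3.2}$$

The second term of (3.1) serves only to start the motion. It vanishes on

$$Q=\{(p,h):p\ge\eta/2,\ h\ge-\eta\}.$$

We choose $\kappa$ first, then $a$, and then the size of $\varphi$. As $a\to0$, the iteration will be governed by two maps:

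$$\mathcal R(H,U)=\Big(H+U,\ \frac{\Gamma(H+U)-\Gamma(H)}U\Big)\qquad(1-3\kappa<H<1,\ U>0),$$

$$\mathcal D(H,U)=\Big(H-1,\ -\frac{UD}{D+U^2}\Big)\qquad(H>2-3\kappa,\ D:=\Gamma(H)-\Gamma(H-1)>0).$$

Let

$$N=\{(H,U):|H-1+\kappa|\le\kappa/2,\ |U-m|\le\kappa^2\}.$$

**Lemma 3.1.** *For small $\kappa$, the map $\mathcal R\circ\mathcal D\circ\mathcal D\circ\mathcal R$ is defined on $N$ and sends $N$ into its interior.*

**Proof.** For $(H,U)\in N$, write $H+U=3-\kappa(1+\chi)$. Then $|\chi-1|\le\frac12+\kappa$. We have

$$\Gamma(H+U)-\Gamma(H)=\Gamma(m)-mH=1+O(\kappa).$$

The first application of $\mathcal D$ has $D=\kappa\chi/2$, and the second has $D=1+O(\kappa)$. The four successive images are therefore

$$\begin{aligned}&\big(3-\kappa(1+\chi),\ \tfrac12+O(\kappa)\big),\\&\big(2-\kappa(1+\chi),\ -\kappa\chi+O(\kappa^2)\big),\\&\big(1-\kappa(1+\chi),\ \kappa\chi+O(\kappa^2)\big),\\&\big(1-\kappa+O(\kappa^2),\ m\big).\end{aligned} \tag{3.3}$$

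The constants in the error terms are absolute. Each of the first three points lies in the domain of the next map, and the last lies in the interior of $N$. □

We now fix such a $\kappa$. By (2.2), there are numbers $\tau_k$ with

$$d_k=-F_k+\tau_kF_k^\perp,\qquad (u,v)^\perp:=(v,-u).$$

Put $H_k=h_k/\eta$ and $U_k=a\tau_k$.

If $\varphi>0$ and $z\in Q$ has negative height, then $-F(z)$ is a positive multiple of $(1,a)$. Steps 1 and 2 use only this direction. We define the *reduced iteration* by setting $\varphi=0$ in (3.1), while retaining the direction $(1,a)$ for $-F$ at such trial points. Its starting point is

$$x_0^*=\eta\Big(-\frac1{\kappa(1+\kappa)}-\theta(1-\kappa),\ 1-\kappa\Big).$$

**Lemma 3.2.** *If $a$ is small enough, depending only on $\kappa$, the reduced iteration of either method has the following properties.*

(i) *If $x_k\in Q$ and $(H_k,U_k)\in N$, then $(H_{k+4},U_{k+4})\in\operatorname{int}N$.*

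(ii) *If $x_0=x_0^*$, then $(H_3,U_3)\in\operatorname{int}N$.*

*In all these steps, (2.1) holds strictly for $\alpha=1$. All trial points and new iterates lie in $\operatorname{int}Q$, no trial point has height zero, and all iterates have $H>1-3\kappa$.*

**Proof.** We use superscripts for components. If $F_{k+1}$ is a positive multiple of $(0,1)$, the direction formulas give

$$\tau_{k+1}=\frac{y_k^{(2)}d_k^{(1)}-y_k^{(1)}d_k^{(2)}}{w_k^Td_k}\ \ \text{(MHS)},\qquad \tau_{k+1}=\frac{w_k^{(2)}d_k^{(1)}}{w_k^Td_k}\ \ \text{(TMHS)}. \tag{3.4}$$

Consider a step within $Q$. Write $g=g(h_k)$, $\tau=\tau_k$ and $\Delta=|g(h_{k+1})-g|/g^2$. Then $d_k=g(\tau,-1)$, and the first trial point has height $h_k-g$. There are two cases.

*A rise: $h_k-g<0$.* The trial point is accepted if

$$\tau-a\ge\sigma g(1+\tau^2)\sqrt{1+a^2}.$$

Then $s_k=\dfrac{g(\tau-a)}{1+a^2}(1,a)$ and $y_k^Td_k\le0$. By (2.2) and (3.4),

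$$\tau_{k+1}=\frac{\tau\Delta}{1+\tau^2}\ \ \text{(MHS)},\qquad \tau_{k+1}=\frac\tau{1+\tau^2}\Big(\frac{\tau^2\Delta}{1+\tau^2}-1\Big)\ \ \text{(TMHS)}. \tag{3.5}$$

*A fall: $h_k-g>0$.* The trial point is accepted if $1\ge\sigma g(1+\tau^2)$. Then $s_k=(0,-g)$ and $y_k^Td_k\ge0$, and

$$\tau_{k+1}=-\frac{\tau\Delta}{\Delta+1+\tau^2}\ \ \text{(MHS)},\qquad \tau_{k+1}=-\frac{\tau(\Delta+1)}{\Delta+1+\tau^2}\ \ \text{(TMHS)}. \tag{3.6}$$

When (3.2) applies at both iterates,

$$a^2\Delta=\frac{|\Gamma(H_{k+1})-\Gamma(H_k)|}{(1+q\Gamma(H_k))^2},\qquad \sigma g(1+\tau^2)=\sigma q(1+q\Gamma(H_k))(a^2+U_k^2).$$

We have $q\le a$ and $\sigma q\le a$, so the second quantity is $O(a)$ for bounded $U_k$.

Let $a\to0$ and substitute $\tau=U_k/a$. On compact subsets of the domain of $\mathcal R$, the step is eventually a strictly accepted rise, and by (3.5) it converges uniformly to $\mathcal R$. On compact subsets of the domain of $\mathcal D$, it is eventually a strictly accepted fall, and by (3.6) it converges uniformly to $\mathcal D$. These limits hold for both methods and are uniform in $\sigma$.

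Lemma 3.1 now gives (i), once we check that the points stay in $Q$. All heights exceed $-\eta$. The first rise increases $p$ by $(\eta/a)(U_k+o(1))$, with $U_k$ close to $2$. The only backward displacement is that of the trial point in the second fall. By (3.3), its size is $(\eta/a)O(\kappa)$. Hence all new points have $p>p_k$, and the formulas above apply throughout.

For (ii), again let $a\to0$. Formula (3.1) gives

$$d_0/\eta\to(\kappa^{-1},\kappa^2-1),\qquad (x_0+d_0)/\eta\to(p^*,\kappa^2-\kappa),$$

where $p^*=(1+\kappa)^{-1}-\theta(1-\kappa)>3/4$. The trial point thus lies in $\operatorname{int}Q$ and has negative height. It is strictly accepted because $\sigma\eta\to0$.

Projecting $d_0$ onto $(1,a)$, we find

$$x_1/\eta\to(p^*,1-\kappa),\qquad y_0/\eta\to(\kappa^{-1},\kappa^2).$$

The limit of $y_0^Td_0/\eta^2$ is $\kappa^{-2}-\kappa^2+\kappa^4>0$. So $w_0/\eta$ has the same limit as $y_0/\eta$. By (3.4), $\tau_1\to\tau^*$, where

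$$\tau^*=\frac\kappa{1-\kappa^4+\kappa^6}\ \ \text{(MHS)},\qquad \tau^*=\frac{\kappa^3}{1-\kappa^4+\kappa^6}\ \ \text{(TMHS)}.$$

In both cases $0<\tau^*<2\kappa$.

The next step is a strictly accepted rise with $H_2-H_1=a(\tau^*+o(1))$. Hence $a\Delta\to m\tau^*$. By (3.5), $(H_2,U_2)\to(1-\kappa,U^*)$, where

$$U^*=m\Big(\frac{(\tau^*)^2}{1+(\tau^*)^2}\Big)^i\in(0,8\kappa^2),$$

with $i=1$ for MHS and $i=2$ for TMHS. One more rise gives

$$(H_3,U_3)\to\mathcal R(1-\kappa,U^*)=(1-\kappa+U^*,m)\in\operatorname{int}N.$$

Both rises move forward, so their points remain in $\operatorname{int}Q$. □

Fix such an $a$.

**Lemma 3.3.** *There are $\varepsilon>0$ and a bounded open neighborhood $\Omega$ of $x_0^*$ with the following property. If $0<\varphi\le\varepsilon$ everywhere and $x_0\in\Omega$, then both methods satisfy $\alpha_k=1$ and $\|F_k\|\ge\eta/2$ for all $k$.*

**Proof.** Consider a rise or a fall within $Q$. The displacements, the new state $(H_{k+1},U_{k+1})$, and both sides of (2.1) divided by $r_k$ depend continuously on two sets of data:

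* the state $(H_k,U_k)$;
* the three values of $\varphi$ that occur at $x_k,z_k,x_{k+1}$.

This dependence extends continuously to the case where the three values vanish, and it then gives the reduced step. Indeed, in a rise the direction of $F(z_k)$ does not depend on $\varphi$. In a fall, $F(z_k)$ tends to a nonzero vector. The denominator in (2.2) stays positive in both cases.

All inequalities in Lemma 3.2(i) are strict, including $p>p_k$ for the new points, and $N$ is compact. They therefore persist whenever all the values of $\varphi$ involved lie in $(0,\varepsilon]$, for one $\varepsilon>0$ independent of $k$. The first three steps also depend continuously on $x_0$. So Lemma 3.2(ii) persists on a neighborhood $\Omega$, after decreasing $\varepsilon$.

By induction, $x_{3+4j}\in Q$ and $(H_{3+4j},U_{3+4j})\in N$ for all $j\ge0$. Every iterate with $k\ge1$ lies in $Q$ and has $H_k>1-3\kappa$. By (3.2), $\|F_k\|\ge\eta-2\varepsilon\ge\eta/2$ if $\varepsilon\le\eta/4$. The bound for $k=0$ follows from (3.1). □

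**Theorem 3.1.** *Let $\nu=1$, $\beta,\sigma>0$, $\rho\in(0,1)$ and $L>1/\beta$. There are $c>0$, depending only on $\beta L$, and a nonempty open set $\Omega\subset\mathbb R^2$ with the following property.*

*For every positive nonincreasing function $\psi$ on $[0,\infty)$, there is a convex function $f$ on $\mathbb R^2$, bounded below, whose gradient $F$ satisfies Assumption A and*

$$\|F(R,0)\|\le\psi(R)\qquad(R\ge0),$$

*while MHS and TMHS, started anywhere in $\Omega$, both satisfy*

$$\|F_k\|\ge\frac{cL}{\max\{1,\sigma\}}\qquad(k\ge0). \tag{3.7}$$

**Proof.** Construct Problem 1 with Lipschitz bound $\beta L$ and

$$\varphi(r)=\min\{\varepsilon,\kappa/4,\beta/2\}\int_{r_+}^\infty e^{-t}\min\{1,\psi(t)\}\,dt .$$

This function is positive, nonincreasing, $(\kappa/4)$-Lipschitz and at most $\varepsilon$. It is integrable on $[0,\infty)$, so the objective is bounded below.

Divide the objective by $\beta$. Then $\|F(R,0)\|\le2\varphi(R)/\beta\le\min\{\psi(R),e^{-R}\}$, which also gives (1.2). Lemma 3.3 and the scaling at the start of this section yield (3.7) with $c=a^3/(2\beta L)$. □

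Adding variables on which $f$ does not depend gives the same example in every dimension $n\ge2$. Theorems 2.2 and 3.1 together show that $\beta L\le1$ is the exact condition for convex gradients. For $\sigma\ge1$ and fixed $\beta L>1$, the bound (3.7) also matches the upper bound $L/\sigma$ of Theorem 2.1 up to a constant factor.

**Corollary 3.1.** *With the parameters, $c$ and $\Omega$ of Theorem 3.1, the following hold for both methods and all $x_0\in\Omega$.*

(a) *For every $\delta>0$, there is a piecewise affine, $L$-Lipschitz convex gradient with $0<\inf\|F\|\le\delta$ for which (3.7) holds.*

(b) *There is $C$ such that, for every $K$, some convex $f$ with $L$-Lipschitz gradient has a minimizer, satisfies $f(x_0)-\min f\le C$, and obeys the bound in (3.7) for all $k\le K$.*

**Proof.** For (a), take $\varphi$ to be a sufficiently small positive constant.

For (b), take $\beta=1$ by scaling. By (2.3), there is $R>0$, independent of $\varphi$ and $x_0\in\Omega$, such that $p+ah\le R$ at $x_k$ and $z_k$ for all $k\le K$. Put

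$$\varepsilon_K=\frac{\min\{\varepsilon,\kappa/4\}}{R+1},\qquad \varphi(r)=\varepsilon_K\min\{1,(R+1-r)_+\}.$$

The first $K$ iterations coincide with those for $\varphi\equiv\varepsilon_K$, to which Lemma 3.3 applies. The point $(R+1,0)$ is a minimizer, $\min f\ge-\varepsilon$, and $f(x_0)$ is bounded independently of $K$. □

By comparison, the gradient method with step $1/L$ reaches $\|\nabla f\|\le\delta$ within $2LC/\delta^2$ iterations on all the problems in (b).

**Remark 3.1.** Theorem 2.1 gives two simple remedies under Assumption A. One can apply the stopping test to $z_k$ as well as to $x_k$, or one can take $\nu<1$. Our results concern a constant $\beta$, as do the theorems of [1], and do not cover the spectral initial step used in its experiments. We leave open whether $\beta L\le1$ suffices for monotone maps that are not gradients when $\nu=1$.
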